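# Catalytic Relative Majorization and the Arithmetic of Relative Spectra

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rethinasamy and Wilde showed that the relative entropy decides whether one pair of probability distributions can be converted to another with a catalyst that may become correlated with the output. The second distribution of their catalyst, its reference, is uniform. We ask which references can take its place, and how small the catalyst can then be. We consider classical catalysts and finite pairs with full support. If the relative entropy drops by δ, then a geometric reference with O(1/δ) letters gives an exact conversion, whereas earlier general bounds were exponential in δ⁻². The constant depends only on a bound for the log-likelihood ratios and a lower bound for the target's relative entropy. The order 1/δ is optimal in the worst case, even for binary pairs. When the two relative spectra lie in geometric progressions with a common ratio and the relative entropy variances are separated, we determine the smallest catalyst up to constant factors as δ → 0. Its size depends on the arithmetic of the offset between the progressions: it has order $\delta^{-1/2}$ for a rational offset and $\delta^{-5/6}$ for a badly approximable one. We also show that a family of references serves all transformations with δ > 0 if and only if its effective degeneracy is unbounded, and we identify the transformations with δ = 0 that can be approximated arbitrarily well with bounded degeneracy.

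## I. Introduction

A pair $(p,q)$ of probability distributions relatively majorizes a pair $(p',q')$, written $(p,q)\succ(p',q')$, if one classical channel sends $p$ to $p'$ and $q$ to $q'$ [1, 2]. This order underlies the resource theory of asymmetric distinguishability [3]. When $q$ and $q'$ are Gibbs distributions, it also governs quasi-classical thermodynamics.

Catalysts enlarge the order [4, 5], and catalysts that may become correlated with the output enlarge it further [6]. Following Rethinasamy and Wilde [7], we call a pair $(r,s)$ a *catalyst* for the transformation $(p,q)\to(p',q')$ if

$$
(p\otimes r,\ q\otimes s)\succ(t',\ q'\otimes s)\tag{1}
$$

for some joint distribution $t'$ with marginals $p'$ and $r$. Throughout, all alphabets are finite and $p,q,p',q',s$ have full support. We call $s$ the *reference*, the number $d$ of its letters the *size* of the catalyst, and

$$
\delta:=D(p\Vert q)-D(p'\Vert q')
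$$

the *gap*. Here $D(p\Vert q):=\sum_xp_x\ln(p_x/q_x)$.

Rethinasamy and Wilde proved, for rational $q$ and $q'$, that a catalyst with uniform reference exists whenever $\delta>0$. Approximate conversion remains possible when $\delta=0$. They asked whether the uniform reference could be exchanged for an arbitrary one. Their exact theorem also involves the *relative spectrum* $\{p_x/q_x\}_x$ of a pair, but only to exclude a degenerate case.

In this paper, we ask what a given transformation requires of the reference. How many letters must it have, and how closely must its entries be spaced? In thermodynamics the numbers $-\ln s_j$ are the energy levels of the catalyst in units of the temperature, so this is a question about the catalyst's Hamiltonian. We measure the spacing by the *effective degeneracy*

$$
w(s):=\max_{J}\ \frac{\sum_{j\in J}s_j}{\max_{j\in J}s_j},\tag{2}
$$

where $J$ ranges over nonempty sets of letters. A uniform reference has $w=d$. A geometric reference $s_j\propto e^{-hj}$, which describes a truncated harmonic oscillator, has $w\le1/(1-e^{-h})$ whatever its size.

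We find that the choice of reference matters greatly. With a uniform reference, some transformations need $d\ge\exp(c\delta^{-1/8})$ [8]. With a geometric reference, $O(1/\delta)$ letters suffice. On this polynomial scale, the optimal size depends on how the two relative spectra are positioned with respect to each other.

## II. Main result

We state three theorems and two corollaries. Appendices A and B contain notation and lemmas, and Appendices C–F contain the proofs.

Let $X:=\ln(p_x/q_x)$ with $x$ drawn from $p$, and let $X':=\ln(p'_y/q'_y)$ with $y$ drawn from $p'$. Their means are $D:=D(p\Vert q)$ and $D':=D(p'\Vert q')$, and we denote their variances by $V$ and $V'$. A transformation is *$L$-regular* if

$$
|X|\le L,\qquad|X'|\le L,\qquad D'\ge1/L .
$$

Every transformation with $p'\ne q'$ is $L$-regular for some $L$. Unless stated otherwise, the positive constants $c$ and $C$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on $L$. In particular, they do not depend on the alphabet sizes.

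**Theorem 1 (Small Catalysts with Geometric Reference).** *Consider an $L$-regular transformation with gap $\delta>0$. For every $0<h\le c\sqrt\delta$, it has a catalyst with reference $s_j\propto e^{-hj}$ and size at most $C/(h\sqrt\delta)$. In particular, it has a catalyst of size $O(1/\delta)$.*

The conversion is exact, and no rationality is assumed. One can also meet the requirement $D(t'\Vert p'\otimes r)<\gamma$ of [7], with size $O(1/\min\{\delta,\gamma\})$. Indeed, this correlation never exceeds the gap (Lemma 2), and the gap can be reduced beforehand by mixing $p$ with $q$.

Let $d_{\min}$ and $w_{\min}$ be the infima of $d$ and $w(s)$ over all catalysts for a transformation. Let $\Vert x\Vert_{\mathbb Z}$ be the distance from $x$ to the nearest integer, and define

$$
m(\theta,\delta):=\min\{n\in\mathbb N,\ n\ge1:\ \Vert n\theta\Vert_{\mathbb Z}\le n^2\delta\}.\tag{3}
$$

**Theorem 2 (Optimal Catalysts for Relative Spectra with a Common Ratio).** *For every $L$ there is $\delta_0>0$ with the following property. Consider an $L$-regular transformation with $0<\delta\le\delta_0$ and $|V-V'|\ge1/L$. Suppose that*

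$$
X'\in\bar x+a\mathbb Z,\qquad X\in\bar x+a(\theta+\mathbb Z)\tag{4}
$$

*for some $a\ge1/L$ and real $\bar x,\theta$. Then*

$$
d_{\min}\asymp\frac{m(\theta,\delta)}{\sqrt\delta},\qquad w_{\min}\asymp m(\theta,\delta),\tag{5}
$$

*and a single catalyst attains both orders.*

Binary pairs already show the range of behavior in (5). For $1/4<\rho<1$, let $\mathsf P_\rho$ be the pair

$$
p=\Big(\frac{4\rho-1}{3},\frac{4-4\rho}{3}\Big),\qquad q=\Big(\frac{4\rho-1}{3\rho},\frac{1-\rho}{3\rho}\Big),
$$

whose relative spectrum is $\{\rho,4\rho\}$. Consider the transformation

$$
\mathsf P_\rho\to\mathsf P_{4^{-\theta}\rho},\qquad\rho:=\frac{3(\theta-\delta/\ln4)}{4(1-4^{-\theta})}.\tag{6}
$$

**Corollary 1.** *For $\theta$ in an open interval around $1/2$ and all small $\delta>0$, the transformation (6) has gap $\delta$ and satisfies the hypotheses of Theorem 2 with $L=7$. As $\delta\to0$, the following hold, where the constants in the first two statements may depend on $\theta$:*

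1. *If $\theta$ is rational, then $d_{\min}\asymp\delta^{-1/2}$.*
2. *If $\theta$ is badly approximable, meaning that $\inf_{n\ge1}n\Vert n\theta\Vert_{\mathbb Z}>0$, then $d_{\min}\asymp\delta^{-5/6}$. For almost every $\theta$, and for every irrational algebraic $\theta$, we have $d_{\min}=\delta^{-5/6+o(1)}$.*
3. *If $\theta=1/2+\sqrt\delta$, then $d_{\min}\asymp\delta^{-1}$ and $w_{\min}\asymp\delta^{-1/2}$.*

By the third statement, neither the size $1/\delta$ nor the level spacing $\sqrt\delta$ in Theorem 1 can be improved in general. We can now say exactly which references can replace the uniform ones.

**Corollary 2.** *For a family $\mathcal S$ of references, the following conditions are equivalent:*

1. *Every transformation with $\delta>0$ has a catalyst $(r,s)$ with $s\in\mathcal S$.*
2. $\sup_{s\in\mathcal S}w(s)=\infty$.

Our last theorem treats $\delta=0$, with no assumption on the relative spectra or the variances. An *$\varepsilon$-catalyst* is a catalyst for $(p,q)\to(p'_\varepsilon,q')$, where $p'_\varepsilon$ is some distribution with full support and $\frac12\Vert p'_\varepsilon-p'\Vert_1\le\varepsilon$.

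**Theorem 3 (Bounded Degeneracy at Equal Relative Entropies).** *If $D(p\Vert q)=D(p'\Vert q')$, then the following conditions are equivalent:*

1. *There is $w<\infty$ such that, for every $\varepsilon>0$, some $\varepsilon$-catalyst has $w(s)\le w$.*
2. *There is $h>0$ such that, for every $\varepsilon>0$, some $\varepsilon$-catalyst has reference $s_j\propto e^{-hj}$.*
3. *There is $h>0$ such that $X$ and $X'$ have the same distribution modulo $h$.*

## III. Discussions and Implications

The two factors in (5) have a simple interpretation. The log-likelihood ratios $\ln(r_j/s_j)$ of our catalyst form a ladder, which absorbs the difference between $X$ and $X'$. If the variances differ, a ladder of length $W$ uses up an amount of order $W^{-2}$ of the gap, so its length must be of order $\delta^{-1/2}$. If the rungs are $a/n$ apart, the offset $a\theta$ must be rounded to a rung, and this uses up an amount of order $\Vert n\theta\Vert_{\mathbb Z}/n^2$. The lower bound in Theorem 2 shows that no other catalyst, however irregular, does better by more than a constant factor.

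In thermodynamic terms, Theorem 1 says that $\log_2(1/\delta)+O(1)$ bits of catalyst suffice for a quasi-classical transition that loses free energy $\delta\,k_BT$. The saving is in dimension, since the energies of this catalyst still span a range of order $\delta^{-1/2}k_BT$.

Corollary 2 says that the truncations of one harmonic oscillator of fixed frequency do not realize all transitions that lower the free energy. The truncations of two oscillators always do, because the number of their levels in a unit energy window is unbounded. The corollary also shows that, for pairs with full support, uniform references suffice without the rationality assumption of [7].

| Reference | Setting | Size of the catalyst |
|---|---|---|
| Uniform | uniform $q=q'$, error $\varepsilon$ | $\ln d=O(\delta^{-2}\ln(1/\varepsilon))$ [9] |
| Copies of $q$ and a clock | $q=q'$, fixed error | $\ln d=O(\delta^{-2})$ [10] |
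| Uniform | uniform $q=q'$, exact, fixed $V-V'>0$ | $\ln d=\Omega(\delta^{-1/8})$ [8] |
| Geometric | exact, $L$-regular | $\boldsymbol{d=O(1/\delta)}$ |
| Arbitrary | exact, worst $L$-regular case, $L\ge7$ | $\boldsymbol{d_{\min}\asymp1/\delta}$ |
| Arbitrary | exact, hypotheses of Theorem 2 | $\boldsymbol{d_{\min}\asymp m(\theta,\delta)/\sqrt\delta}$ |

**Table I.** Sizes of correlated catalysts as the gap tends to zero. The bold entries are proved here. In the first three rows the dimension of the system is fixed.

## IV. Related work

The closest works are Müller's theorem on correlated catalysis [6] and its extension to pairs [7]. Later constructions [9, 11] adapt the multi-copy catalyst of Duan, Feng, Li, and Ying [12]. Their sizes were estimated by Wilming [9] and by Lipka-Bartosik and Korzekwa [10]. Boes, Ng, and Wilming [8] identified a change of variance as an obstruction to small catalysts, and the same obstruction is responsible for the factor $\delta^{-1/2}$ in (5).

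For uncorrelated catalysts in ordinary majorization, Kim and Lee [13] recently found that the worst-case logarithm of the size has order $\delta^{-1/2}$, where $\delta$ is a margin in all of the Rényi inequalities. Rubboli and Tomamichel [14] bounded the free energy of a catalyst in terms of its residual correlation. They also noted that a small system with a suitable Hamiltonian can hold a large free energy.

Lipka-Bartosik and Skrzypczyk [15] studied universal catalysts made of many copies of a state and returned approximately. Corollary 2 concerns exact return, with $r$ allowed to depend on the transformation. Rational relations among energies govern a different memory cost, that of energy-conserving state preparation, in work of Li and Lipka-Bartosik [16].

Several of our tools come from earlier work. The ladder resembles the weight used in models of fluctuating work [17, 18], although a weight need not be returned to its initial state. Describing majorization by hinge functions and their transforms is standard [13, 19, 20]. Our estimates for convolution powers follow the stability theory of difference schemes [21]. Theorem 3 leads to a weighted version of the problem of tiling the line by a function, whose unweighted version was treated with Fourier methods by Kolountzakis and Lagarias [22].

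## V. Conclusion

For pairs with full support, a positive gap guarantees a catalyst, and a geometric reference keeps its size of order $1/\delta$. Under the hypotheses of Theorem 2, the optimal size is set by the rational approximations of a single number read off from the relative spectra.

We have not determined the order of $d_{\min}$ for individual transformations that violate (4), or for those with $V=V'$. The first case appears to involve simultaneous Diophantine approximation. Our lower bounds apply to classical catalysts, and it would be interesting to know whether a pair of noncommuting states can beat them.

## Appendix A: Notations and Definitions

### 1. Measures

We write $\langle x\rangle$ for the unit mass at $x$ and $T_\tau$ for translation by $\tau$. For a finite measure $\rho$, we write $\Vert\rho\Vert_1$ for its total variation norm and $\hat\rho(\xi):=\int e^{i\xi x}d\rho(x)$.

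Given a pair $(r,s)$, we set

$$
z_j:=\ln(r_j/s_j),\qquad\nu:=\sum_jr_j\langle z_j\rangle .
$$

Letters with $r_j=0$ are omitted from such sums.

For $0<\eta<1$, the *Fejér distribution* of width $\eta$ is the probability distribution on $\mathbb Z$ whose transform equals $(1-|\xi|/\eta)_+$ on $[-\pi,\pi]$. Its mass at zero is $\eta/(2\pi)$.

### 2. Hinge Functions

For a distribution $t$ on the alphabet of $q'$, define

$$
A(v):=\sum_x(p_x-e^vq_x)_+-(1-e^v)_+,
$$

$$
B_t(v):=\sum_y(t_y-e^vq'_y)_+-(1-e^v)_+,
$$

and $\Delta:=A-B_{p'}$. The functions $A$ and $B_t$ take values in $[0,1]$ and are 1-Lipschitz. The map $t\mapsto B_t(v)$ is convex, vanishes at $t=q'$, and is 1-Lipschitz for the norm $\Vert\cdot\Vert_1$.

Suppose that $t$ has full support, and let $Y_t:=\ln(t_y/q'_y)$ with $y$ drawn from $t$. Then $B_t(v)=0$ for $|v|\ge\max|Y_t|$. Differentiating in the sense of distributions gives

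$$
B_t''-B_t'=\operatorname{law}(Y_t)-\langle0\rangle.\tag{A1}
$$

The same statements hold for $A$ and $X$. Integration by parts then gives, for complex $\zeta\ne0,-1$,

$$
\int e^{\zeta v}(A-B_t)(v)\,dv=\frac{\mathbb Ee^{\zeta X}-\mathbb Ee^{\zeta Y_t}}{\zeta(1+\zeta)}.\tag{A2}
$$

Letting $\zeta\to0$, we obtain $\int(A-B_t)=D-D(t\Vert q')$. In particular, $\int A=D$ and $\int\Delta=\delta$.

## Appendix B: Technical Lemmas

**Lemma 1 (Criterion for catalysis).** *A pair $(r,s)$ is a catalyst if and only if there are distributions $t_j$ with $\sum_jr_jt_j=p'$ and*

$$
G(u):=\sum_jr_j\,(A-B_{t_j})(u-z_j)\ge0\quad\text{for all real }u.\tag{B1}
$$

*Proof.* Blackwell's theorem [1, 2] states that $(P,Q)\succ(P',Q')$ if and only if $\sum_i(P_i-e^uQ_i)_+\ge\sum_i(P'_i-e^uQ'_i)_+$ for all real $u$. Apply it to (1), writing $t'(y,j)=r_jt_j(y)$. The difference of the two sides is $G(u)$. ∎

**Lemma 2 (Approximate balance).** *Every catalyst satisfies $D(t'\Vert p'\otimes r)\le\delta$. Moreover, if $\phi$ is bounded and measurable with antiderivative $\Phi$, then*

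$$
\Big|\int\phi\cdot(\nu*\Delta)\Big|\le\delta\Vert\phi\Vert_\infty+\sqrt\delta\,\sup_{z,y,\tilde y}\big|\Phi(z+X'_y)-\Phi(z+X'_{\tilde y})\big|,\tag{B2}
$$

*where $X'_y:=\ln(p'_y/q'_y)$.*

*Proof.* For $\rho\ge0$ and $\rho_0>0$, the function

$$
v\mapsto(\rho-e^v)_+-(\rho_0-e^v)_+-(\rho-\rho_0)\mathbf 1[v<\ln\rho_0]
$$

equals $|\rho-e^v|$ between $\ln\rho$ and $\ln\rho_0$ and vanishes elsewhere. Its integral is $\rho\ln(\rho/\rho_0)-\rho+\rho_0$. Take $\rho=t_y/q'_y$ and $\rho_0=p'_y/q'_y$, and sum with weights $q'_y$. This gives

$$
B_t(v)=B_{p'}(v)+\sum_y(t_y-p'_y)\mathbf 1[v<X'_y]+R_t(v),
$$

where $R_t\ge0$ and $\int R_t=D(t\Vert p')$. Hence $\nu*\Delta=H+E$, where

$$
H(u):=G(u)+\sum_jr_jR_{t_j}(u-z_j)\ge0,
$$

$$
E(u):=\sum_{j,y}r_j\big(t_j(y)-p'_y\big)\mathbf 1[u<z_j+X'_y].
$$

The function $E$ has compact support, and

$$
\int\phi E=\sum_{j,y}r_j\big(t_j(y)-p'_y\big)\Phi(z_j+X'_y).\tag{B3}
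$$

For $\phi=1$, this vanishes by the marginal conditions. Thus $\int H=\delta$. It follows that $|\int\phi H|\le\delta\Vert\phi\Vert_\infty$ and that $D(t'\Vert p'\otimes r)=\sum_jr_jD(t_j\Vert p')\le\delta$. Pinsker's inequality now gives $\sum_jr_j\frac12\Vert t_j-p'\Vert_1\le\sqrt\delta$, so (B3) is bounded by the last term of (B2). ∎

**Lemma 3 (Heavy letters).** *Every interval $I$ of length $a$ contains at most $8e^aw(s)$ atoms of $\nu$ that together have mass at least $\frac78\nu(I)$.*

*Proof.* Let $J$ be the set of letters with $z_j\in I$ and $r_j<\nu(I)/(8e^aw(s))$. Since $r_j=s_je^{z_j}$, definition (2) gives $\sum_Jr_j\le e^aw(s)\max_Jr_j\le\nu(I)/8$. At most $8e^aw(s)$ other letters have $z_j\in I$, and we take their atoms. ∎

**Lemma 4 (Sums over a ladder).** *Let $0<h\le1$ and $-1/2\le\lambda\le1/2$. There is a real $h$-periodic Lipschitz function $\psi$ such that, for every real $v_0$ and every $t$ with full support,*

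$$
h\sum_{v\in v_0+h\mathbb Z}e^{\lambda v}(A-B_t)(v)=\int e^{\lambda v}(A-B_t)(v)\,dv+\mathcal E,
$$

$$
\mathcal E:=\mathbb E\big[e^{\lambda X}\psi(X-v_0)\big]-\mathbb E\big[e^{\lambda Y_t}\psi(Y_t-v_0)\big].
$$

*For an absolute constant $C$, we have $|\psi|\le Ch^2$ and $|\psi'|\le Ch$, and $\psi(y)+Cy^2$ is convex.*

*Proof.* Let $\xi_l:=2\pi l/h$. The left side is a continuous periodic function of $v_0$. By (A2), its Fourier series converges absolutely and gives the identity with

$$
\psi(y):=\sum_{l\ne0}\frac{e^{i\xi_ly}}{(\lambda+i\xi_l)(1+\lambda+i\xi_l)}.
$$

Summing absolute values gives $|\psi|\le Ch^2$. The Fourier coefficients of $\psi'$ are $1/(i\xi_l)+O(\xi_l^{-2})$. The leading terms sum to a sawtooth bounded by $h/2$, so $|\psi'|\le Ch$. Finally,

$$
\psi''+(1+2\lambda)\psi'+\lambda(1+\lambda)\psi=h\sum_{j\in\mathbb Z}\langle jh\rangle-1,
$$

so $\psi''\ge-C$ in the sense of distributions. ∎

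The next lemma is a form of the Carlson–Beurling inequality.

**Lemma 5 (Total variation from the transform).** *Let $N\ge1$. Let $b$ be Lipschitz on $[-\pi,\pi]$, vanish at $\pm\pi$, and satisfy*

$$
|b(\xi)|+N^{-1/2}|b'(\xi)|\le Qe^{-cN\xi^2}
$$

*almost everywhere. On each coset of $\mathbb Z$ there is a unique finite measure $\rho$ with $\hat\rho=b$ on $[-\pi,\pi]$. It satisfies $\Vert\rho\Vert_1\le CQ$, where $C$ depends only on $c$.*

*Proof.* The functions $e^{ix\xi}$, with $x$ in the coset, form an orthogonal basis of $L^2[-\pi,\pi]$. Let $\rho(x)$ be the coefficients of $b$. Those of $b'$ are then $ix\rho(x)$. The Cauchy–Schwarz inequality and Parseval's identity give

$$
\Vert\rho\Vert_1^2\le\sum_x\frac1{1+x^2/N}\cdot\frac1{2\pi}\int\Big(|b|^2+\frac{|b'|^2}N\Big)\le C\sqrt N\cdot\frac{Q^2}{\sqrt N}.\qquad∎
$$

We also use a standard consequence of the theorems of Balog–Szemerédi, Freiman, and Szemerédi.

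**Lemma 6 (Progressions [23, 24]).** *Fix $c>0$ and an integer $k$. Every sufficiently large finite set $S\subset\mathbb R$ in which $\xi_1-\xi_2=\xi_3-\xi_4$ has at least $c|S|^3$ solutions contains a nonconstant arithmetic progression of length $k$.*

## Appendix C: Proof of Theorem 1

We give a construction with a parameter $\chi$, which will also serve for Theorem 2.

**The catalyst.** Since $\mathbb Ee^{-X'}=1$, we have $e^{D'}=\mathbb Ee^{-(X'-D')}\le1+CV'$. Hence $V'\ge c$, and

$$
\beta:=-\frac1{V'}\int v\,\Delta(v)\,dv
$$

satisfies $|\beta|\le C$. Let $\chi\in\{1,\beta\}$ and $0<h\le h_0$, where $h_0$ is a small constant. We will choose a large constant $K$ and then a much larger constant $K'$. The constants in the estimates below do not depend on $K$ or $K'$.

Set $W:=K'/\sqrt\delta$. Since $\delta\le L$, we may assume that $W\ge2K$. For $|x|<W$, define

$$
f(x):=(W^2-x^2)^2,\qquad g(x):=\frac{f'(x)}{f(x)},\qquad\epsilon(x):=\frac1{W-|x|}.
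$$

Then $|g|\le2\epsilon$ and $|g'|\le4\epsilon^2$. The letters of the catalyst are the integers $j$ for which $x_j:=jh$ satisfies $|x_j|\le W-K/2$. A subscript $j$ denotes evaluation at $x_j$. Set

$$
r_j\propto f_j,\qquad s_j\propto f_j^{1-\chi}e^{-x_j},\tag{C1}
$$

so that $z_j=x_j+\chi\ln f_j+\text{const}$. There are at most $2W/h+1$ letters.

Since $\epsilon_j\le2/K$, all of the numbers $g_j$, $\chi g_j$, and $\beta g_j$ are as small as we wish when $K$ is large. We also have

$$
\sum_jr_jg_j=0,\qquad\sum_jr_j\epsilon_j^2\le CW^{-2}.\tag{C2}
$$

The equality holds by symmetry. The inequality holds because $f\epsilon^2\le4W^2$, while the average of $f_j$ over the letters is at least $cW^4$.

**The output.** Let $\Gamma(\alpha):=\ln\mathbb Ee^{\alpha X'}$, and define

$$
\alpha_j:=\beta g_j,\qquad\tau_j(y):=p'_y\,e^{\alpha_jX'_y-\Gamma(\alpha_j)},\qquad\sigma_j:=\min\{1,K^2\epsilon_j^2\},
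$$

$$
t_j:=(1-\sigma_j)(\tau_j+b)+\sigma_jq'.
$$

The vector $b$ is fixed by the requirement $\sum_jr_jt_j=p'$, which gives

$$
b=\frac{p'-\sum_jr_j\tau_j+\sum_jr_j\sigma_j(\tau_j-q')}{1-\sum_jr_j\sigma_j}.
$$

Its entries sum to zero. Since $\tau_j(y)=p'_y\,[1+\alpha_j(X'_y-D')+O(\epsilon_j^2)]$, it follows from (C2) that

$$
|b_y|\le C(K/K')^2\,\delta\,p'_y.\tag{C3}
$$

For large $K$ and $K'/K$, the vectors $\tau_j$, $\tau_j+b$, and $t_j$ are therefore distributions whose log-likelihood ratios against $q'$ are bounded by $L+1$. All hinge functions below vanish outside $[-L-1,L+1]$. By convexity,

$$
B_{t_j}\le(1-\sigma_j)B_{\tau_j}+\Vert b\Vert_1.\tag{C4}
$$

**Proving (B1).** Fix $u$. If every letter with $|u-z_j|\le L+1$ has $\sigma_j=1$, then these letters have $t_j=q'$, and so $G(u)\ge0$.

Otherwise, choose a letter $i$ with $|u-z_i|\le L+1$ and $\sigma_i<1$, so that $W-|x_i|>K$. Write $g,\epsilon,\alpha,\tau$ for the values at $i$, and set

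$$
h_*:=h(1+\chi g),\qquad v_j:=u-z_i-(j-i)h_*,\qquad\sigma:=K^2\epsilon^2/4\le1/4 .
$$

Let $\mathcal N$ be the set of integers $j$ with $|x_j-x_i|\le4(L+1)$. It has $O(1/h)$ elements. For $K\ge8(L+1)$, they are all letters and satisfy $\epsilon/2\le\epsilon_j\le2\epsilon$, so $\sigma_j\ge\sigma$. Because $1+\chi g(x)\ge1/2$ throughout the ladder, letters outside $\mathcal N$ do not contribute to $G(u)$, and $|v_j|>L+1$ for all integers $j\notin\mathcal N$.

For $j\in\mathcal N$, the bounds on $g$ and $g'$ give

$$
u-z_j=v_j+O(\epsilon^2),\qquad\Vert\tau_j-\tau\Vert_1=O(\epsilon^2),\qquad r_j=\bar re^{-gv_j}\big(1+O(\epsilon^2)\big),
$$

where $\bar r:=r_ie^{gv_i}$. Combining these with (C4) and the Lipschitz bounds of Appendix A, we obtain

$$
\frac{h_*}{\bar r}G(u)\ge(1-\sigma)S(\tau)+\sigma S(q')-C\epsilon^2-C\Vert b\Vert_1,\tag{C5}
$$

where $S(t):=h_*\sum_{j\in\mathbb Z}e^{-gv_j}(A-B_t)(v_j)$.

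We evaluate $S$ by Lemma 4, with spacing $h_*$ and $\lambda=-g$. Since $\int A=D\ge1/L$ and $h_0$ is small, we have $S(q')\ge c$. Next,

$$
D(\tau\Vert q')=(1+\alpha)\Gamma'(\alpha)-\Gamma(\alpha)=D'+\alpha V'+O(\epsilon^2).
$$

Also $B_\tau=B_{p'}+O(\epsilon)$, and so the choice of $\beta$ gives

$$
\int e^{-gv}(A-B_\tau)\,dv=\delta-\alpha V'-g\int v\Delta\,dv+O(\epsilon^2)=\delta+O(\epsilon^2).\tag{C6}
$$

Let $\mathcal E$ be the remainder in Lemma 4 for $S(\tau)$, and suppose that

$$
\mathcal E\ge-\delta/2-C\epsilon^2.\tag{C7}
$$

Then (C3), (C5), and (C6) imply

$$
\frac{h_*}{\bar r}G(u)\ge\Big(\frac38-C(K/K')^2\Big)\delta+(cK^2-C)\epsilon^2 .
$$

This is nonnegative once $K$, and then $K'$, are large enough. By Lemma 1, the pair (C1) is a catalyst whenever (C7) holds for every such $u$.

Now take $\chi=1$, so that $s$ is geometric. If $h\le c\sqrt\delta$ with $c$ small, then $h\le h_0$ and $|\mathcal E|\le Ch^2\le\delta/2$. Thus (C7) holds, and the size is $O(1/(h\sqrt\delta))$. ∎

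## Appendix D: Proof of Theorem 2

Write $m:=m(\theta,\delta)$. Since $X'$ is not constant, we have $a\le2L$. We may assume that $\bar x$ is a value of $X'$ and that $0\le\theta<1$.

### 1. Upper Bounds

Use the construction of Appendix C with $\chi=\beta$ and $h:=a/(N_0m)$, where $N_0$ is a large integer constant. By (3) and (4),

$$
X'\in\bar x+h\mathbb Z,\qquad X\in\bar x+\omega+h\mathbb Z,\qquad|\omega|=\frac{a\Vert m\theta\Vert_{\mathbb Z}}m\le am\delta
$$

for some real $\omega$. In particular, $h|\omega|\le a^2\delta/N_0$.

We verify (C7). The choice of $\chi$ makes $h_*=h(1+\alpha)$. All of the values $(1+\alpha)X'_y-\Gamma(\alpha)$ of $Y_\tau$ are therefore congruent modulo $h_*$ to $y_0:=(1+\alpha)\bar x-\Gamma(\alpha)$. Writing $X=(1+\alpha)X-\alpha X$, we also find

$$
X\equiv y_0+R\pmod{h_*},\qquad R:=(1+\alpha)\omega+\Gamma(\alpha)-\alpha X .
$$

Let $\tilde{\mathbb E}$ denote expectation under the law of $X$ reweighted by $e^{-gX}$. Then $\tilde{\mathbb E}X=D+O(\epsilon)$, while $\Gamma(\alpha)=\alpha D'+O(\epsilon^2)$. Thus

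$$
|\tilde{\mathbb E}R|\le2|\omega|+\delta+C\epsilon^2,\qquad\tilde{\mathbb E}(R-\tilde{\mathbb E}R)^2\le C\epsilon^2 .
$$

Put $\psi_0:=\psi(y_0-v_i)$. Jensen's inequality for $\psi(y)+Cy^2$, followed by the bound $|\psi'|\le Ch$, gives

$$
\tilde{\mathbb E}\,\psi(X-v_i)\ge\psi_0-Ch(|\omega|+\delta)-C\epsilon^2 .
$$

Consequently,

$$
\mathcal E\ge\psi_0\big(\mathbb Ee^{-gX}-\mathbb Ee^{-gY_\tau}\big)-Ch(|\omega|+\delta)-C\epsilon^2 .
$$

The difference in parentheses is $O(\delta+\epsilon^2)$ by (A2) and (C6), and $|\psi_0|\le Ch^2$. Hence $\mathcal E\ge-C\delta/N_0-C\epsilon^2$, with $C$ independent of $N_0$. This proves (C7) for large $N_0$.

The catalyst has size $O(W/h)=O(m/\sqrt\delta)$. For large $K$, (C1) gives $s_{j+1}/s_j\le e^{-h/2}$, so $w(s)\le1/(1-e^{-h/2})=O(m)$.

### 2. Lower Bounds

Let $(r,s)$ be any catalyst. We show that a fixed average of integer translates of $\nu$, in units of $a$, is nearly invariant under shifts at all scales between $1/m$ and $\delta^{-1/2}$. We then count its atoms.

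**Step 1: Rescaling.** Let $\bar\nu:=\sum_jr_j\langle z_j/a\rangle$. Let $\mu$ and $\mu'$ be the laws of $(X-\bar x)/a$ and $(X'-\bar x)/a$. They are supported in $[-C,C]$, on $\theta+\mathbb Z$ and $\mathbb Z$ respectively. For $M\ge1$, define

$$
\Vert\rho\Vert_{(M)}:=\sup\Big\{\Big|\int F\,d\rho\Big|:\ F\in C^2,\ \Vert F^{(l)}\Vert_\infty\le M^l\text{ for }l=0,1,2\Big\}.
$$

This norm is translation invariant and is at most $\Vert\rho\Vert_1$. We claim that every finite signed measure $\pi$ satisfies

$$
\Vert\bar\nu*(\mu-\mu')*\pi\Vert_{(M)}\le C\delta M^2\Vert\pi\Vert_1+C\sqrt\delta\,M\,\Vert T_1\pi-\pi\Vert_1.\tag{D1}
$$

Given a test function $F$, put $F_1(z):=\int F\big((z-\bar x)/a+x\big)\,d\pi(x)$, and apply Lemma 2 with $\Phi=F_1+F_1'$. By (A1), the integral in (B2) equals the integral of $F$ against $\bar\nu*(\mu-\mu')*\pi$. We have

$$
\Vert\Phi'\Vert_\infty\le CM^2\Vert\pi\Vert_1,\qquad|\Phi(z+a)-\Phi(z)|\le CM\Vert T_1\pi-\pi\Vert_1 .
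$$

Any two values of $X'$ differ by at most $2L^2$ steps of length $a$, and (D1) follows.

From now on, the catalytic property is used only through (D1). This inequality is unchanged if we translate $\mu$ and $\mu'$ by $-\theta$ and exchange them. Doing so replaces $\theta$ by $-\theta$ and preserves $m$. We may therefore assume that the variance of $\mu$ exceeds that of $\mu'$ by at least $c$. Their means differ by $O(\delta)$.

**Step 2: Iterating the balance.** By Taylor's theorem, there is a constant $\eta\in(0,1)$ such that, for $|\xi|\le\eta$, both $|\hat\mu|$ and $|\widehat{\mu'}|$ are at least $1/2$, and $k:=\hat\mu/\widehat{\mu'}$ satisfies

$$
|k(\xi)|\le e^{-c\xi^2},\qquad|k'(\xi)|\le C(\delta+|\xi|).
$$

For integers $0\le n\le4/\delta$, it follows that

$$
|k^n|\le e^{-cn\xi^2},\qquad|(k^n)'|\le C\sqrt n\,e^{-cn\xi^2/2}.\tag{D2}
$$

Define signed measures $\kappa_n$ and $\pi_n$ on $n\theta+\mathbb Z$ by their transforms on $[-\pi,\pi]$:

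$$
\hat\kappa_n:=(1-|\xi|/\eta)_+\,k^n,\qquad\hat\pi_n:=\hat\kappa_n/\widehat{\mu'} .
$$

Both transforms are taken to be zero for $|\xi|\ge\eta$. Then $\kappa_0$ is a Fejér distribution, and $\kappa_{n+1}-\kappa_n=(\mu-\mu')*\pi_n$. Lemma 5 with $N=n+1$ and (D2) give

$$
\Vert\pi_n\Vert_1\le C,\qquad\Vert T_1\pi_n-\pi_n\Vert_1\le C(n+1)^{-1/2},
$$

where the second bound uses $|e^{i\xi}-1|\le|\xi|$.

Let $\tilde\nu:=\bar\nu*\kappa_0$, which is a probability measure. Summing (D1) over $n<N$, we obtain, for integers $N\le4/\delta$,

$$
\Vert\bar\nu*\kappa_N-\tilde\nu\Vert_{(M)}\le C\big(\delta M^2N+\sqrt{\delta M^2N}\big).\tag{D3}
$$

**Step 3: Near invariance.** Let $n$ be an integer, let $\tau\in n\theta+\mathbb Z$, and put $R:=1+\sqrt{|n|}+|\tau|$. We claim that

$$
\Vert T_\tau\tilde\nu-\tilde\nu\Vert_{(M)}\le C\sqrt y,\qquad y:=RM\sqrt\delta.\tag{D4}
$$

The left side is even in $\tau$ and at most 2, so we may assume that $n\ge0$ and $y\le1$. Take $N:=\lceil R^2/y\rceil$. Then

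$$
n\le N\le\frac{2y}{\delta M^2}\le\frac2\delta .
$$

By (D3), both $\bar\nu*\kappa_N$ and $\bar\nu*\kappa_{N+n}$ are within $C\sqrt y$ of $\tilde\nu$.

The measures $\kappa_{N+n}$ and $T_\tau\kappa_N$ lie on the same coset, and their difference has transform $\hat\kappa_N\cdot(k^n-e^{i\tau\xi})$. The second factor vanishes at zero, and by (D2) its derivative is $O(R)$. Lemma 5 therefore gives

$$
\Vert\kappa_{N+n}-T_\tau\kappa_N\Vert_1\le CR/\sqrt N\le C\sqrt y .
$$

The triangle inequality proves (D4).

**Step 4: Shifts at every scale.** For an integer $\ell\ge1$, taking $n=0$ and $M=1$ in (D4) gives

$$
\Vert T_\ell\tilde\nu-\tilde\nu\Vert_{(1)}\le C(\ell\sqrt\delta)^{1/2}.\tag{D5}
$$

Now let $1/m\le\ell<1$, so that $m\ge2$. The minimality of $m$ gives $(m-1)^2\delta<1/2$, and hence $\sqrt\delta\le2/m$. By Dirichlet's theorem, there is an integer $1\le b<m$ with $\omega_b:=\Vert b\theta\Vert_{\mathbb Z}\le1/m$.

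Let $jb$ be the largest multiple of $b$ below $m$, so that $jb\ge m/2$. Minimality gives $j\omega_b\ge\Vert jb\theta\Vert_{\mathbb Z}>(jb)^2\delta$, and therefore

$$
\omega_b/b>m\delta/2 .
$$

Set $\tau:=\lfloor\ell/\omega_b\rfloor\,\omega_b$. Then $|\tau-\ell|\le1/m$, and $\tau\in n\theta+\mathbb Z$ for some $n$ with $|n|\le\ell b/\omega_b\le2\ell/(m\delta)$. With $M=1/\ell$, we obtain $y\le6(m\ell)^{-1/2}$ in (D4). Replacing $\tau$ by $\ell$ changes the norm by at most $1/(m\ell)$, so

$$
\Vert T_\ell\tilde\nu-\tilde\nu\Vert_{(1/\ell)}\le C(m\ell)^{-1/4}.\tag{D6}
$$

**Step 5: Counting.** Let $H_\ell$ be the density of a sum of three independent variables, each uniform on $[0,\ell]$, and set $f_\ell:=\tilde\nu*H_\ell$. We have $\Vert H_\ell^{(l)}\Vert_1\le(2/\ell)^l$ for $l\le2$. By duality, $\Vert\rho*H_\ell\Vert_1\le4\Vert\rho\Vert_{(M)}$ with $M=\max\{1,1/\ell\}$. Since $H_{2\ell}=\frac18(1+T_\ell)^3H_\ell$, it follows that

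$$
\Vert f_{2\ell}-f_\ell\Vert_1\le6\Vert T_\ell\tilde\nu-\tilde\nu\Vert_{(M)} .
$$

We sum (D5) and (D6) over dyadic scales. For integer powers of two with $1/m\le\ell\le\ell'$, this gives

$$
\Vert f_\ell-f_{\ell'}\Vert_1\le C(m\ell)^{-1/4}+C(\ell'\sqrt\delta)^{1/2}.
$$

Choose $\ell\asymp1/m$ and $\ell'\asymp\delta^{-1/2}$ so that each term is at most $1/8$. If $\delta_0$ is small, then $\ell'\ge\max\{1,\ell\}$.

By Lemma 3, there is a set $S$ of at most $d$ points with $\bar\nu(S)\ge7/8$, which has at most $Cw(s)$ points in each unit interval. Choose an integer constant $n_0$ with $\kappa_0([-n_0,n_0])\ge7/8$, and let

$$
E:=S+\{-n_0,\dots,n_0\}+[0,3\ell].
$$

Then $\int_Ef_\ell\ge(7/8)^2>3/4$, and so $\int_Ef_{\ell'}>1/2$. The density $f_{\ell'}$ is a mixture of translates of $H_{\ell'}$, and $H_{\ell'}\le1/\ell'$. Hence some interval $I$ of length $3\ell'$ satisfies

$$
\ell'/2\le|E\cap I|\le C\ell\,\min\{d,\ w(s)\,\ell'\}.
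$$

We conclude that $d\ge c\ell'/\ell\ge cm/\sqrt\delta$ and $w(s)\ge c/\ell\ge cm$. ∎

## Appendix E: Proof of Theorem 3

In this appendix, constants may depend on the transformation and on the given sequence of catalysts. Statement 2 implies statement 1, because a geometric reference has $w(s)\le1/(1-e^{-h})$.

### 1. Statement 3 Implies Statement 2

After dividing $h$ by an integer, we may assume that $h\le1$. Let $L$ bound $|X|$ and $|X'|$. Lemma 4 with $\lambda=0$ shows that $\sum_{j\in\mathbb Z}\Delta(v+jh)=0$ for all $v$.

Take $r$ uniform on $\{1,\dots,d\}$ and $s_j\propto e^{-hj}$, so that $z_j=jh+\text{const}$. Set $t_j:=q'$ if $\min\{j-1,d-j\}\le2L/h$, and $t_j:=p'$ otherwise.

If no letter of the second kind has $|u-z_j|\le L$, then $G(u)\ge0$. Otherwise, every point of the infinite ladder within distance $L$ of $u$ belongs to a letter, so $G(u)\ge d^{-1}\sum_{j\in\mathbb Z}\Delta(u-z_j)=0$. By Lemma 1, $(r,s)$ is a catalyst for the target $\sum_jr_jt_j$, which is within $O(1/d)$ of $p'$.

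### 2. Statement 1 Implies Statement 3

Write

$$
P(\xi):=\mathbb Ee^{i\xi X}-\mathbb Ee^{i\xi X'}=\sum_{x\in\Omega}c_xe^{i\xi x},
$$

where $\Omega$ is finite and every $c_x$ is nonzero. If $\Omega$ is empty, there is nothing to prove. Otherwise, the set $\mathcal Z$ of real zeros of $P$ is symmetric and contains zero. By Jensen's formula, it has at most $CT$ points in $[-T,T]$ for $T\ge1$.

**Step 1: A limiting measure.** Take $\varepsilon$-catalysts with $w(s)\le w$ along a sequence $\varepsilon\to0$, and let $\nu_n$ be their measures. Their gaps tend to zero, and $B_{p'_\varepsilon}\to B_{p'}$ in $L^1$. Lemma 2 therefore gives $\Vert\nu_n*\Delta\Vert_1\le\gamma_n$ for some positive numbers $\gamma_n\to0$.

Let $\varrho(x):=1/(1+x^2)$. The function $(\nu_n+|\nu_n*\Delta|/\gamma_n)*\varrho$ has integral at most $2\pi<7$, whereas $x\mapsto\nu_n([x,x+1])$ has integral one. At some point, the first function is thus less than seven times the second. Translate this point to zero and multiply $\nu_n$ by a constant, so that

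$$
\nu_n([0,1])=1,\qquad\int\varrho\,d\nu_n\le7,\qquad\int\varrho\,|\nu_n*\Delta|\le7\gamma_n .
$$

A subsequence converges vaguely to a nonzero positive measure $\nu$ with $\int\varrho\,d\nu\le7$ and $\nu*\Delta=0$.

Let $I$ be an open unit interval. By Lemma 3, each $\nu_n$ with $\nu_n(I)>0$ has an atom in $I$ of mass at least $c\,\nu_n(I)$. Passing to a limit point of these atoms, we find a point of $\bar I$ whose $\nu$-mass is at least $c\,\nu(I)$.

**Step 2: Its Fourier coefficients.** By (A1), convolution with $\operatorname{law}(X)-\operatorname{law}(X')$ annihilates $\nu$. The Fourier transform of the tempered measure $\nu$ is therefore supported in $\mathcal Z$.

Fix an even Schwartz function $K\ge0$ with $\int K=1$, $K(0)>0$, and $\hat K$ supported in $[-1,1]$. Put $K_T(x):=TK(Tx)$. For small $T$, the transform of $\nu*K_T$ is supported at zero, so $\nu*K_T$ is a polynomial. It is nonnegative and integrable against $\varrho$, so it is a positive constant. We normalize $\nu$ so that this constant is one.

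It follows that the masses $\nu([x,x+1])$ are bounded above. Since $K_T$ decays rapidly, it also follows that all intervals of some fixed length have mass bounded below. By Step 1, every interval of some fixed length then contains an atom of mass at least $c$.

For every $T$, the function $\nu*K_T$ is bounded and its transform has finite support, so it is a trigonometric polynomial. Since the masses of unit intervals are bounded, the means

$$
a_\xi:=\lim_{R\to\infty}\frac1{2R}\int_{-R}^Re^{-i\xi x}\,d\nu(x)
$$

exist and vanish outside $\mathcal Z$, and

$$
(\nu*K_T)(x)=\sum_{\xi\in\mathcal Z}a_\xi\,\hat K(\xi/T)\,e^{i\xi x}.
$$

Positivity of $\nu$ gives $|a_\xi|\le a_0=1$.

**Step 3: Many large coefficients.** Choose $\eta\in(0,1)$ so small that $\eta\sum_x|c_x|$ is less than every nonzero number of the form $|\sum_{x\in\Omega'}c_x|$ with $\Omega'\subseteq\Omega$. Define

$$
U:=\{\xi:\ |e^{i\xi x}-1|\le\eta\text{ for all }x\in\Omega\}.
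$$

Let $\kappa$ be the law of $\sum_{x\in\Omega}N_xx$, where the $N_x$ are independent and have the Fejér distribution of width $\eta$. Then $\kappa(\{0\})>0$ and $0\le\hat\kappa\le\mathbf 1_U$. Denoting the mean of a function on $\mathbb R$ by $\mathsf M$, we have, for $T\ge1$,

$$
\sum_{\xi\in U,\ |\xi|\le T}|a_\xi|^2\ \ge\ \mathsf M\big[(\nu*K_T)(\nu*K_T*\kappa)\big]\ \ge\ \kappa(\{0\})\,\mathsf M\big[(\nu*K_T)^2\big]\ \ge\ cT .
$$

The last inequality follows from the atoms found in Step 2 and from $\int K_T^2=T\int K^2$. The sum on the left has at most $CT$ nonzero terms, each at most one. For a small constant $c_1>0$, the set

$$
S:=\{\xi\in U\cap[-T,T]:\ |a_\xi|\ge c_1\}\subseteq\mathcal Z
$$

therefore has at least $cT$ elements.

**Step 4: A progression of zeros.** Choose phases $u_\xi$ with $u_\xi a_\xi=|a_\xi|$. Apply the Cauchy–Schwarz inequality to the mean of $\sum_{\xi\in S}u_\xi e^{-i\xi x}$ with respect to $\nu$. This gives

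$$
c_1^2|S|^2\le\sum_{\xi,\xi'\in S}|a_{\xi-\xi'}| .
$$

At least $c_1^2|S|^2$ pairs thus have their difference in $\mathcal Z\cap[-2T,2T]$, a set with at most $C|S|$ elements. By Cauchy–Schwarz again, the equation $\xi_1-\xi_2=\xi_3-\xi_4$ has at least $c|S|^3$ solutions in $S$. For large $T$, Lemma 6 provides a progression $\xi_0+j\tau$, $0\le j<|\Omega|$, inside $S$, with $\tau>0$.

Set $h:=2\pi/\tau$, and split $\Omega$ into classes $\Omega_l$ modulo $h$. On $\Omega_l$, the function $e^{i\tau x}$ has a constant value $\zeta_l$, and these values are distinct. We have

$$
0=P(\xi_0+j\tau)=\sum_l\zeta_l^{\,j}\sum_{x\in\Omega_l}c_xe^{i\xi_0x},\qquad0\le j<|\Omega| .
$$

By the Vandermonde determinant, each inner sum vanishes. Since $\xi_0\in U$, we obtain $|\sum_{x\in\Omega_l}c_x|\le\eta\sum_x|c_x|$. The choice of $\eta$ forces $\sum_{x\in\Omega_l}c_x=0$ for every class, which is statement 3. ∎

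## Appendix F: Proofs of Corollaries 1 and 2

### 1. Proof of Corollary 1

The pair $\mathsf P_\rho$ has relative entropy $\ln\rho+\frac43(1-\rho)\ln4$. Hence (6) has gap $\delta$, and it satisfies (4) with $a=\ln4$. At $(\theta,\delta)=(1/2,0)$, it is the transformation

$$
\Big(\big(\tfrac23,\tfrac13\big),\big(\tfrac89,\tfrac19\big)\Big)\to\Big(\big(\tfrac16,\tfrac56\big),\big(\tfrac49,\tfrac59\big)\Big).
$$

Here $D'=0.174\ldots>1/7$ and $V-V'=(\ln4)^2/12>1/7$. By continuity, Theorem 2 applies with $L=7$ for $\theta$ near $1/2$ and small $\delta>0$. It remains to estimate $m$.

For statement 1, $m$ is at most the denominator of $\theta$.

For statement 2, suppose that $\Vert n\theta\Vert_{\mathbb Z}\ge cn^{-1-\lambda}$ for all $n\ge1$, where constants may depend on $\theta$ and $\lambda$. This holds with $\lambda=0$ for badly approximable $\theta$. By the theorems of Khinchin and Roth [25], it holds with every $\lambda>0$ for almost all $\theta$ and for all irrational algebraic $\theta$. Definition (3) then gives $m\ge c\delta^{-1/(3+\lambda)}$.

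For the upper bound, let $Q:=\delta^{-1/3}$. Dirichlet's theorem gives $1\le b<Q$ with $\Vert b\theta\Vert_{\mathbb Z}\le1/Q$, and our assumption forces $b\ge cQ^{1/(1+\lambda)}$. Every multiple $n$ of $b$ with $n\ge1/(Qb\delta)$ satisfies $\Vert n\theta\Vert_{\mathbb Z}\le n/(bQ)\le n^2\delta$. Hence

$$
m\le b+Q^2/b\le C\delta^{-(1+\lambda)/3}.
$$

For statement 3, every $1\le n\le1/(4\sqrt\delta)$ satisfies $\Vert n\theta\Vert_{\mathbb Z}\ge n\sqrt\delta>n^2\delta$. Since $m\le\lceil\delta^{-1/2}\rceil$ always holds, we obtain $m\asymp\delta^{-1/2}$. ∎

### 2. Proof of Corollary 2

Statement 1 implies statement 2, because $w_{\min}$ is unbounded in the third case of Corollary 1.

For the converse, consider a transformation with $\delta>0$. If $p'=q'$, every pair $(r,s)$ is a catalyst. Otherwise, choose $\lambda<1$ so close to one that $p'':=q'+(p'-q')/\lambda$ is a distribution with full support and $D(p''\Vert q')<D$. Theorem 1 gives a catalyst $(r,s)$ for the target $(p'',q')$, in which $r$ has full support. Let $z_j$, $t_j$, and $G$ be as in Lemma 1.

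Take $s^*\in\mathcal S$ with $w(s^*)$ large, and let $J$ attain the maximum in (2). Conditioned on $J$, the distribution $s^*$ has all entries at most $1/w(s^*)$. We can therefore partition $J$ into blocks $J_j$ whose conditional masses are within $1/w(s^*)$ of $s_j$.

Define $r^*_i\propto s^*_ie^{z_j}$ for $i\in J_j$, and $r^*_i:=0$ outside $J$. The block masses $\tilde r_j:=\sum_{i\in J_j}r^*_i$ tend to $r_j$ as $w(s^*)\to\infty$, so we may assume that $\tilde r_j\ge\lambda r_j$ for all $j$. Assign to every letter of $J_j$ the distribution

$$
\tilde t_j:=q'+\frac{\lambda r_j}{\tilde r_j}(t_j-q').
$$

Then $\sum_j\tilde r_j\tilde t_j=p'$. We have $\tilde r_jA\ge\lambda r_jA$, and convexity gives $\tilde r_jB_{\tilde t_j}\le\lambda r_jB_{t_j}$. The log-likelihood ratio of $(r^*,s^*)$ on $J_j$ is $z_j$ plus a constant that does not depend on $j$. The function (B1) for $(r^*,s^*)$ is thus bounded below by a translate of $\lambda G\ge0$. By Lemma 1, $(r^*,s^*)$ is a catalyst. ∎
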